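# Worst-Case Lower Bounds for Exact PANLS in Structured Joint Sparse Orthogonal Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured joint sparse orthogonal nonnegative matrix factorization (SJSONMF) builds a fault detection model by partitioning $m$ process variables among the basis vectors. It is trained by proximal alternating nonnegative least squares (PANLS), whose accumulation points are known to be stationary when both subproblems are solved exactly. This article studies how far that guarantee can be made quantitative. The lower bounds concern exact PANLS with two basis vectors, constructed data and initial points, and arbitrary fixed regularization and proximal parameters. First, with only two samples and any sufficiently large even $m$, PANLS can visit $2^m/m^4$ distinct partitions in consecutive iterations, which is optimal up to a polynomial factor. Second, with three samples, predicting its final partition is PSPACE-hard. In both cases, a globally optimal partition lies in a list of polynomial size. Finally, let $\kappa$ be the squared norm of the data divided by the positive proximal parameter of the basis update. For positive data with comparable entries, large $\kappa$, and optimally initialized coefficients, the partition changes $O(m\kappa)$ times. For every $\varepsilon>0$, it can change $\kappa^{1-\varepsilon}$ times with $O(\log\kappa)$ variables and samples. Thus the exponent of $\kappa$ cannot be improved.

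**Index Terms**—Fault detection (FD), iteration complexity, nonnegative matrix factorization (NMF), orthogonality constraint, proximal alternating minimization.

## I. INTRODUCTION

Data-driven fault detection (FD) learns a low-dimensional description of normal operation and raises an alarm when a new sample departs from it. Li et al. [2] used nonnegative matrix factorization (NMF) for this purpose, and Xiu et al. [3] added graph regularization and joint sparsity. Zhang et al. [1] then imposed orthogonality on the basis matrix and obtained the structured joint sparse orthogonal NMF (SJSONMF). Nonnegative orthogonal vectors have disjoint supports, so training this model includes choosing a partition of the process variables.

The model is solved in [1] by proximal alternating nonnegative least squares (PANLS). According to [1, Th. 1], the objective value is nonincreasing, accumulation points exist, and each of them is stationary. The proximal terms are also credited there with accelerating convergence, but no iteration bound is given. Attouch et al. [4] developed a general asymptotic theory for methods of this type. For nonnegative orthogonality constraints, Jiang et al. [5] designed an exact penalty method. Recently, Wang et al. [6] proved an $O(\epsilon^{-2})$ stationarity bound for a different algorithm that updates the support explicitly. These results do not say how many partitions PANLS may visit.

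The closest lower bounds come from clustering, since orthogonal NMF is related to weighted $k$-means [7], [8]. Arthur and Vassilvitskii [9] showed that Lloyd's method can take superpolynomially many iterations, and Vattani [10] obtained an exponential bound in the plane. Roughgarden and Wang [11] proved that the method can implicitly solve PSPACE-complete problems. These constructions use a growing number of clusters. Manthey et al. [12] proved that the Hartigan–Wong method is PLS-complete with two clusters in growing dimension. By comparison, when the number of clusters and the dimension are both fixed, Lloyd's method takes polynomially many iterations [13], and so does its weight-balanced variant [14]. Har-Peled and Sadri [15] also obtained a polynomial bound, depending on the spread of the data, for a lazy variant that reassigns only substantially misclassified points.

This comparison suggests two possible improvements of [1, Th. 1]. On one hand, PANLS might settle on a partition in polynomially many iterations when the rank and the number of samples are fixed. On the other hand, its proximal term discourages reassignment and might yield a much better bound than the descent inequality does. This article rules out both improvements. The contributions below concern exact subproblem solutions, as in [1, Th. 1], and the lower bounds use two basis vectors and constructed initial points.

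1. It constructs, for all large even $m$, an $m\times2$ data matrix on which PANLS visits at least $2^m/m^4$ of the $2^{m-1}-1$ partitions. This is an analog of the Klee–Minty example [16] in a regime where Lloyd's method is polynomial.
2. It proves that predicting the final partition is PSPACE-hard for $m\times3$ data matrices.
3. It determines the worst-case exponent of the proximal parameter. On positive data with comparable entries and with a sufficiently small positive proximal parameter, the descent inequality bounds the number of partition changes. Instances of logarithmic size, in which every basis update has a closed form, show that the exponent in this bound is optimal.

*Notation:* Inequalities between matrices are entrywise. The all-ones vector is $\mathbf 1$, and $[\mathcal E]$ is the indicator of a statement $\mathcal E$. For a matrix $C$, its $j$th column is $C_{\cdot j}$, and $C_{S,j}$ is this column with the entries outside $S$ set to zero. A matrix is *flat* if its entries are positive and the largest is at most $1.01$ times the smallest.

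## II. PRELIMINARY AND ALGORITHM STRUCTURE

### A. SJSONMF and PANLS Basics

Let $X\in\mathbb R^{m\times n}$ contain $n$ samples of $m$ variables. The SJSONMF model is

$$
\begin{aligned}
\min_{W,H}\ & f(W,H)=\tfrac12\|X-WH\|_F^2+\lambda\operatorname{tr}(HLH^T)\\
\text{s.t. }& W\ge0,\quad W^TW=I,\quad H\ge0,\quad \|H\|_{2,0}\le s,
\end{aligned}\tag{1}
$$

where $W\in\mathbb R^{m\times r}$, $H\in\mathbb R^{r\times n}$, $\lambda\ge0$, and $\|H\|_{2,0}$ counts nonzero rows. Throughout, $L$ is the combinatorial Laplacian of a graph on the samples with edge weights in $[0,1]$.

Given $\tau_1,\tau_2\ge0$ and a feasible initial point, PANLS computes

$$W^{k+1}\in\arg\min_W\ f(W,H^k)+\tfrac{\tau_1}{2}\|W-W^k\|_F^2,\tag{2}$$

$$H^{k+1}\in\arg\min_H\ f(W^{k+1},H)+\tfrac{\tau_2}{2}\|H-H^k\|_F^2\tag{3}$$

under the constraints in (1). A *run* is any infinite sequence satisfying (2) and (3). Iteration $k$ is a *switch* if $W^k$ and $W^{k+1}$ have different supports. Replacing $(X,H^0,\tau_1)$ by $(\gamma X,\gamma H^0,\gamma^2\tau_1)$ with $\gamma>0$ leaves the matrices $W^k$ unchanged.

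### B. Algorithm Structure

Write $I+2\lambda L=UDU^T$, where $U$ is orthogonal with first column $\mathbf 1/\sqrt n$ and $D=\operatorname{Diag}(d_1,\dots,d_n)$. Then $d_1=1\le d_l\le1+2\lambda n$. Define

$$Z=XUD^{-1/2},\qquad Y^k=H^kUD^{1/2},\qquad \beta_l=\frac{\tau_2}{d_l+\tau_2}\in[0,1).$$

**Lemma 1:** Let $r=s$, $X>0$, and $H^0>0$. In every run, $H^k>0$ and the following statements hold.

1. Put
$$C^k=X(H^k)^T+\tau_1W^k=Z(Y^k)^T+\tau_1W^k.$$
The solutions of (2) are the matrices with columns $C^k_{S_j,j}/\|C^k_{S_j,j}\|$, where $(S_1,\dots,S_r)$ maximizes
$$\sum_{j=1}^r\|C^k_{S_j,j}\|\tag{4}$$
over the partitions of $\{1,\dots,m\}$ into nonempty sets.
2. The update (3) is
$$Y^{k+1}_{\cdot l}=\beta_lY^k_{\cdot l}+(1-\beta_l)(W^{k+1})^TZ_{\cdot l}.\tag{5}$$

The proof is in Appendix A-A. Each term of (4) is the square root of a sum over variables. Hence the basis update favors particular totals of the parts, unlike a nearest-center assignment. For $n=1$, $r=2$, $\tau_1=0$, and equal rows of $H^k$, it is the number partitioning problem for the squared entries of $X$.

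## III. LOWER BOUNDS WITH FEW SAMPLES

In this section, $r=s=2$, and $\lambda,\tau_1,\tau_2\ge0$ and $L$ are arbitrary but fixed. The partition of $W^k$ is encoded by $\sigma^k\in\{\pm1\}^m$, where $\sigma_i^k=1$ means that variable $i$ belongs to the first column.

### A. Simulation by PANLS

The preference for particular totals can enforce an arbitrary integer equation. PANLS then follows a simple recursion on the solutions of that equation.

**Lemma 2:** Let $n\in\{2,3\}$, $a\in\mathbb Z^m$, $g,t,z\in\mathbb R^m$, and $p^0,q^0\in\mathbb R$, with $z=0$ and $q^0=0$ if $n=2$. Suppose that

$$\mathbb F=\{\sigma\in\{\pm1\}^m:\ \sigma_1=1,\ \sigma_2=-1,\ \mathbf 1^T\sigma=0,\ a^T\sigma=0\}$$

is nonempty. Then there are a flat integer matrix $X$ and a positive integer matrix $H^0$ such that, for every feasible $W^0$, every run, and every $k\ge0$, the following statements hold.

1. $\sigma^{k+1}$ belongs to $\mathbb F$ and maximizes
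$$\Psi_k(\sigma)=g^T\sigma+p^k\,t^T\sigma-\tfrac12(t^T\sigma)^2+q^k\,z^T\sigma\tag{6}$$
over $\mathbb F$ to within $1/100$, where
$$p^{k+1}=\beta_1p^k+(1-\beta_1)t^T\sigma^{k+1},\qquad q^{k+1}=\beta_nq^k+(1-\beta_n)z^T\sigma^{k+1}.\tag{7}$$
2. Every nonzero entry of $W^{k+1}$ is at least $m^{-1/2}$.

For fixed rational $\lambda,\tau_1,\tau_2,L$ and rational input, $X$ and $H^0$ can be computed in polynomial time.

The proof is in Appendix A-B. The accuracy in statement 1 is uniform in $k$, which allows the lemma to be used for exponentially many iterations.

### B. Two Samples

**Theorem 1:** Let $n=2$. For every sufficiently large even $m$, there are a flat integer matrix $X$, an initial matrix $H^0>0$, and an integer $K\ge2^m/m^4$ with the following property. For every feasible $W^0$ and every run, the unordered partitions of $W^1,\dots,W^K$ are distinct, and

$$\frac{\|W^{k+1}-W^k\|_F}{\|W^k\|_F}\ge\frac1{\sqrt m},\qquad 1\le k<K.\tag{8}$$

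The proof is in Appendix B. There are only $2^{m-1}-1$ unordered partitions, so the number visited is optimal up to a polynomial factor. By (8), the stopping test in [1, eq. (23)], whose tolerance is $10^{-5}$, fails at all these iterations whenever $m<10^{10}$.

### C. Three Samples

**Theorem 2:** Let $n=3$, and fix rational $\lambda,\tau_1,\tau_2$, and $L$. Given a flat integer matrix $X$, a feasible initial point, and an index $i$, it is PSPACE-hard to decide whether variables $1$ and $i$ eventually belong to the same basis vector. This holds even under the promise that all runs eventually keep one and the same partition.

The proof is in Appendix C.

*Remark 1:* For these values of $r$ and $n$, a globally optimal partition can be found among $O(m^{n-1})$ candidates, by the hyperplane argument used for $k$-means [13]. Indeed, minimizing over $H$ reduces (1) to maximizing $\|W^TZ\|_F^2$. At an optimum, let $c_j$ be the unit vector along $Z^TW_{\cdot j}$. Since $ZZ^T=X(I+2\lambda L)^{-1}X^T>0$, we have $Zc_j>0$. Assigning each row to the center with the larger inner product does not reduce the objective, and it cuts the rows by a hyperplane through the origin. If one part becomes empty, the optimal value is $\|Z\|_2^2$ and every partition is optimal. Thus the difficulty in Theorems 1 and 2 is created by the algorithm.

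## IV. EFFECT OF THE PROXIMAL TERMS

In Section III, $\tau_1$ is very small relative to the data, and the basis update solves a hard integer problem. The next theorem quantifies the role of $\tau_1$. It also shows that long runs occur when every basis update is easy.

**Theorem 3:** Fix $\lambda\ge0$, $\tau_1>0$, and $\tau_2\ge0$, and write $\kappa=\|X\|_F^2/\tau_1$.

1. Let $r=s$ and $H^0>0$. Suppose that the entries of $X$ lie in $[\gamma,2\gamma]$ and that $\tau_1(1+\tau_2)\le n\gamma^2$. Then the number of switches in every run is at most
$$2+\frac{9m\,f(W^0,H^0)}{\tau_1}.\tag{9}$$
2. Let $r=s=2$ and $0<\varepsilon<1$. For every sufficiently large even $n$ and every $L$ of order $n$, there are a flat matrix $X$ and an initial point that satisfy the assumptions of statement 1, with $m=O_\varepsilon(n)$, $\kappa\ge2^n$, and $H^0$ minimizing $f(W^0,\cdot)$. The run is unique and has at least $\kappa^{1-\varepsilon}$ switches. Each basis update assigns every variable to the larger entry in its row of $C^k$.

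The proof is in Appendix D. If $H^0$ minimizes $f(W^0,\cdot)$, then $f(W^0,H^0)\le\|X\|_F^2/2$, so (9) is at most $2+4.5m\kappa$. On the instances of statement 2, the number of switches therefore lies between $\kappa^{1-\varepsilon}$ and $O(\kappa\log\kappa)$. In particular, no bound of the form $\operatorname{poly}(m,n)\,\kappa^c$ with $c<1$ is valid.

*Remark 2:* For $\tau_1>0$, the lower bounds extend to all $r\ge s\ge2$ if flatness is dropped. Append $r-2$ zero rows to $X$ and $H^0$, and replace $W^0$ by $\operatorname{Diag}(W^0,I_{r-2})$. The basis update then maximizes the inner product with $\operatorname{Diag}(C^k,\tau_1I_{r-2})$. Hence the added columns stay fixed, and the added rows of $H^k$ stay zero.

*Remark 3:* The theorems fix $L$ before constructing $X$, whereas in practice $L$ is often obtained from a $p$-nearest-neighbor graph of the samples. For $n\le3$, $p\ge2$, and unit weights, this graph is complete for all data. For Theorem 3, take the instance with $\lambda=0$, repeat each column of $X$ and $H^0$ a total of $p+1$ times, and divide by $\sqrt{p+1}$. All edges then join identical samples. Thus $XL=0$ and $H^kL=0$, and the same matrices $W^k$ are generated for every $\lambda$.

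## V. CONCLUSION

In this article, limits on the convergence guarantee of exact PANLS have been established with two basis vectors. With two samples, the algorithm can visit an inverse-polynomial fraction of all partitions. With three samples, its final partition is PSPACE-hard to predict. Under the assumptions of Theorem 3, the proximal term bounds the number of switches in proportion to $1/\tau_1$, and this exponent is optimal.

These are worst-case results for constructed data and initial points. They make no claim about detection rates on industrial benchmarks or about the inexact penalty solver used for (2) in [1]. The behavior of PANLS under random initialization or random perturbation of the data remains to be investigated.

## APPENDIX A

### A. Proof of Lemma 1

On the feasible set, $\|WH^k\|_F=\|H^k\|_F$ and $\|W\|_F^2=r$. Thus (2) maximizes $\langle W,C^k\rangle$. If $H^k>0$, then $C^k>0$. For given disjoint supports, the Cauchy–Schwarz inequality gives the stated columns and the value (4). Adding an unassigned variable to any part increases (4). This proves statement 1.

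The unconstrained minimizer of (3) is

$$\big((W^{k+1})^TX+\tau_2H^k\big)\big((1+\tau_2)I+2\lambda L\big)^{-1}.\tag{A1}$$

The inverted matrix is a nonsingular M-matrix, so its inverse is nonnegative with a positive diagonal. Hence (A1) is positive, and it is feasible because $r=s$. Multiplying by $UD^{1/2}$ gives (5). ∎

### B. Proof of Lemma 2

*1) Construction:* Adding the same number to the first two entries of $a$, $g$, $t$, or $z$ changes neither $\mathbb F$ nor the values on $\mathbb F$. We may therefore assume that each vector has sum zero. The vector $a$ stays integral, because $\mathbf 1^Ta\equiv a^T\sigma=0\pmod 2$ for $\sigma\in\mathbb F$.

Let $\Lambda$ be the least integer that is at least $1000$, $m$, $1+6\lambda$, $|p^0|$, $|q^0|$, and the $\ell_1$-norms of the four vectors. In this proof, $O(\cdot)$ hides a factor bounded by a fixed power of $\Lambda$, independent of $k$ and $\theta$. Set $\theta=\Lambda^{-c}$ for a sufficiently large absolute integer $c$. Define $\alpha_i>0$ and $v_i$ by

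$$\alpha_i^2=\frac2m+\frac{2a_i}{\Lambda^3}+4\theta t_i,\qquad v_i=\theta\Big(\Lambda^2([i=1]-[i=2])+\frac{2g_i}{\Lambda^2},\ 2z_i\Big).$$

Let row $i$ of $Z$ be $(\alpha_i,v_i/\alpha_i)$. Label the two parts by $\pm$, and let the rows of $Y^0$ be

$$Y^0_\pm=(1\pm\theta p^0,\ \pm\theta\Lambda^2,\ \pm\theta q^0).$$

If $n=2$, omit the last coordinate everywhere.

Put $\gamma=\lceil1+\tau_1\rceil\theta^{-3}$. Choose integer matrices $X$ and $H^0$ within $1$, entrywise, of $\gamma ZD^{1/2}U^T$ and $\gamma Y^0D^{-1/2}U^T$. For rational input, this takes polynomial time. We have

$$|m\alpha_i^2/2-1|\le2/\Lambda,\qquad X_{il}/\gamma=\alpha_i/\sqrt n+O(\theta),\qquad H^0_{jl}/\gamma=1/\sqrt n+O(\theta).$$

Hence $X$ is flat and $H^0>0$. After rescaling by $1/\gamma$, we may assume that $\tau_1\le\theta^3$ and that $Z$ and $Y^0$ have the stated values up to $O(\theta^3)$.

For $\sigma\in\{\pm1\}^m$, let $S_\pm=\{i:\sigma_i=\pm1\}$. Since $\sum_i\alpha_i^2=2$ and $\sum_iv_i=0$,

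$$\|\alpha_{S_\pm}\|^2=1\pm\delta,\qquad \delta=\frac{\mathbf 1^T\sigma}{m}+\frac{a^T\sigma}{\Lambda^3}+2\theta\,t^T\sigma,\tag{A2}$$

$$\sum_{i\in S_\pm}v_i=\pm V,\qquad V=\theta\Big(\Lambda^2\frac{\sigma_1-\sigma_2}2+\frac{g^T\sigma}{\Lambda^2},\ z^T\sigma\Big).\tag{A3}$$

We prove the lemma by induction, together with

$$Y^k_\pm=(1\pm\theta p^k,\ \pm\theta o^k,\ \pm\theta q^k)+O(\theta^2),\qquad |o^k-\Lambda^2|\le\Lambda^{-1}.\tag{A4}$$

By (7), $|p^k|,|q^k|\le\Lambda$.

*2) Update of $W$:* Let $\rho_\pm$ be the first entry of $Y^k_\pm$. The columns of $C^k$ are $\rho_\pm\alpha+e_\pm$, where

$$(e_\pm)_i=\pm\theta\,\langle v_i,(o^k,q^k)\rangle/\alpha_i+O(\theta^3)=O(\theta^2).$$

Write $\Phi(\sigma)$ for the value (4). Then

$$\Phi(\sigma)=\sqrt{1+\delta}+\sqrt{1-\delta}+O(\theta)\le2-\delta^2/4+O(\theta).$$

If $\mathbf 1^T\sigma\ne0$ or $a^T\sigma\ne0$, then $|\delta|\ge\Lambda^{-3}/2$ by (A2). On $\mathbb F$, however, $\Phi=2+O(\theta)$. Thus every maximizer satisfies both equations.

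For such $\sigma$, we have $\delta=2\theta t^T\sigma$ and

$$\|(\rho_\pm\alpha+e_\pm)_{S_\pm}\|=\rho_\pm\sqrt{1\pm\delta}+\frac{\langle\alpha_{S_\pm},e_\pm\rangle}{\sqrt{1\pm\delta}}+O(\theta^4).$$

The first term equals

$$\rho_\pm\pm\theta t^T\sigma+\theta^2\big(p^kt^T\sigma-\tfrac12(t^T\sigma)^2\big)+O(\theta^3).$$

By (A3), the second equals $\theta\langle V,(o^k,q^k)\rangle+O(\theta^3)$ for both signs. Adding the two parts gives

$$\frac{\Phi(\sigma)-\rho_+-\rho_-}{2\theta^2}=\Psi_k(\sigma)+o^k\Lambda^2\frac{\sigma_1-\sigma_2}2+\eta(\sigma),$$

where $|\eta(\sigma)|\le\Lambda^{-2}+O(\theta)\le1/200$. Since $|\Psi_k|\le3\Lambda^2$ and $o^k\Lambda^2\ge\Lambda^4-\Lambda$, every maximizer has $\sigma_1=1$ and $\sigma_2=-1$. Statement 1 follows.

The new columns are $\alpha_{S_\pm}/\|\alpha_{S_\pm}\|+O(\theta^2)$, which gives statement 2.

*3) Update of $H$:* By (A2) and (A3), the rows of $(W^{k+1})^TZ$ are

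$$(1\pm\theta t^T\sigma^{k+1},\ \pm V)+O(\theta^2).\tag{A5}$$

Once $\sigma^{k+1}\in\mathbb F$ is known, this estimate uses only that $\rho_\pm\ge1/2$ and that the other entries of $Y^k$ are at most $2\Lambda^2\theta$ in absolute value. Its implied constant therefore does not depend on the one in (A4).

By (5), each new error in (A4) is a convex combination of the old error and the error in (A5). Thus the errors do not accumulate. Likewise, $o^{k+1}$ is a convex combination of $o^k$ and $\Lambda^2+\Lambda^{-2}g^T\sigma^{k+1}$. This completes the induction. ∎

## APPENDIX B
## PROOF OF THEOREM 1

We first find weights whose balanced subset sums cover a long interval. The covering step is the classical random-translate argument; cf. [17].

Let $N$ be the least even integer with $N\ge m-4\log_2m$, and set $K=2^N$. The sums of exactly $N/2$ of the numbers $1,2,4,\dots,2^{N-1}$ form a subset of $\mathbb Z_K$ with density

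$$\binom N{N/2}2^{-N}\ge(2N)^{-1/2}.$$

If a set $A\subseteq\mathbb Z_K$ misses a fraction $\delta$ of the residues, then $A\cup(A+w)$ misses a fraction $\delta^2$ on average over $w$. Choose a translate that is at least this good, and repeat $J=\lceil\log_2(N\sqrt{2N})\rceil$ times. This gives integers $w_1,\dots,w_J\in[0,K)$. The fraction still missed is at most $e^{-N}<1/K$, so no residue is missed.

Thus, for each integer $x\in[0,K)$, some choice of $N/2$ powers of two and some of the $w_j$ has sum $x+cK$ with $0\le c\le J$. Put $J'=\lceil\log_2(J+1)\rceil$. Adding a subset of $K,2K,4K,\dots,2^{J'-1}K$ changes this sum to $x+JK$.

Give weight zero to coordinates $1$ and $2$, and give the $N$ powers of two to the next $N$ coordinates. Arrange the remaining coordinates in pairs. Each of the $J+J'$ additional weights is paired with a zero weight, and all other pairs have two zero weights. There is enough room for large $m$, because

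$$2+N+2J+2J'\le N+3\log_2N+O(\log\log N)\le m.$$

Take $a=0$. Since $\sigma_1=1$ on $\mathbb F$, there is a vector $t$ such that, on $\mathbb F$, the value $t^T\sigma$ is the total weight of $\{i:\sigma_i=1\}$ minus $JK$. This value is always an integer. Choosing $N/2$ powers of two and one coordinate from each pair shows that it attains all of $0,1,\dots,K-1$.

Apply Lemma 2 with $\Delta=1+\tau_2$, $g=\Delta t$, and $p^0=-\Delta$. Up to a constant,

$$\Psi_k(\sigma)=-\tfrac12\big(t^T\sigma-p^k-\Delta\big)^2.$$

Suppose that $p^k+\Delta=k<K$. Every integer value other than $k$ loses at least $1/2$, so $t^T\sigma^{k+1}=k$. Since $(1-\beta_1)\Delta=1$, equation (7) gives $p^{k+1}+\Delta=k+1$.

Hence $\sigma^1,\dots,\sigma^K$ are distinct. They give distinct unordered partitions because their first entries agree. At each switch, some variable changes columns, so statement 2 of Lemma 2 gives $\|W^{k+1}-W^k\|_F^2\ge2/m$. Together with $\|W^k\|_F^2=2$, this proves (8). ∎

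## APPENDIX C
## PROOF OF THEOREM 2

Fix a deterministic polynomial-space machine that decides a PSPACE-complete language. For a given input, encode its configurations as integers in $[0,Q)$, where $Q\ge2$ is a power of two with polynomially many bits. Let $F$ be the successor map, which fixes halting configurations and invalid codes. Let $x_0$ be the initial configuration and $x_{j+1}=F(x_j)$. Choose the encoding so that $x_{Q+1}$ is odd exactly when the input is accepted.

*1) Candidate points:* Set $T=\lceil20Q(1+\tau_2)\rceil$ and $K=2T(Q+1)$. For $0\le k\le K$, write $k=2Tj+i$ with $0\le i<2T$. Call $j$ the *round*, and put $\varphi_k=\max\{0,i-T+1\}/T$. For each integer $x\in[0,Q)$, define

$$
\pi(k,x)=(4Qk,0)+\begin{cases}(x,\ \varphi_kF(x)),&j\text{ even},\\(\varphi_kF(x),\ x),&j\text{ odd}.\end{cases}
$$

Call $k$ the *clock* and the second summand the *offset*. The coordinate of the offset that contains $x$ is the *read coordinate*. The other is the *write coordinate*.

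*2) Encoding:* Construct in polynomial time a circuit with input $(k,x)$ that outputs a flag for $k\le K$ and the binary digits of $T\pi_1$, $T\pi_2$, and $(T\pi_2)^2$. Use only negations and half adders.

In addition to coordinates $1$ and $2$, introduce two coordinates $w,\bar w$ for each wire, with $\sigma_w+\sigma_{\bar w}=0$. The sign $+1$ represents the bit $1$. A half adder with inputs $u,v$, carry $c$, and sum $d$ is described by

$$\sigma_u+\sigma_v-2\sigma_c-\sigma_d-\sigma_1=0.$$

The flag wire $w$ is fixed by $\sigma_w-\sigma_1=0$.

Every left-hand side is an integer of absolute value at most $6$. Their sum with weights $1,7,7^2,\dots$ therefore vanishes only if each of them vanishes, as in the standard knapsack reduction [18]. Let this sum be $a^T\sigma$. Then $\mathbb F$ is in bijection with the pairs $(k,x)$ with $k\le K$.

Put $\Delta=4Q(1+\tau_2)$. The output wires provide rational vectors $t,z,g$ such that, on $\mathbb F$,

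$$t^T\sigma=\pi_1,\qquad z^T\sigma=\pi_2,\qquad g^T\sigma=\Delta\pi_1-\pi_2^2/2.$$

Apply Lemma 2 with $p^0=x_0-\Delta$ and $q^0=0$, and let $W^0$ consist of the first two coordinate vectors. Up to a constant,

$$\Psi_k=-\tfrac12\|\pi-y^k\|^2,\qquad y^k=(p^k+\Delta,\ q^k).$$

Thus PANLS selects a candidate whose squared distance to $y^k$ is within $1/50$ of the minimum.

*3) Trajectory:* We show by induction that iteration $k\le K$ selects $(k,x_j)$, where $j$ is the round of $k$.

Since $(1-\beta_1)\Delta=4Q$, equation (7) and the induction hypothesis give $y^k=(4Qk,0)+\bar y^k$. Here $\bar y^0=(x_0,0)$, and the coordinates of $\bar y^k$ are averaged with those of the selected offset using the factors $\beta_1$ and $\beta_3\le\beta_1$. In particular, $\bar y^k\in[0,Q]^2$. Candidates with clock $k$ have squared distance at most $2Q^2$, and all others have squared distance at least $9Q^2$. Hence the correct clock is selected.

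Suppose that the read coordinate of $\bar y^k$ is within $1/10$ of $x_j$ at the start of round $j$, as it is for $j=0$. This remains true while $x_j$ is selected. For $i<T$, all offsets have write coordinate zero, so $x_j$ is selected.

Let $\epsilon_i$ be the distance between the write coordinate of $\bar y^k$ and $\varphi_kF(x_j)$. Then $\epsilon_0\le Q$ and $\epsilon_{i+1}\le\beta_1\epsilon_i+Q/T$. For $i\ge T$,

$$\epsilon_i\le\beta_1^TQ+\frac Q{T(1-\beta_1)}\le\frac{2Q}{T(1-\beta_1)}\le\frac1{10}.$$

The candidate $x_j$ then has squared distance at most $0.02$, and every other candidate has squared distance at least $0.81$. So $x_j$ is again selected. At the end of the round, $\varphi_k=1$, and the next read coordinate is within $1/10$ of $x_{j+1}$. This completes the induction.

*4) Final partition:* Since $Q+1$ is odd, $\pi(K,x)=(4QK,x)$. At $k=K$, the first coordinate of $y^k$ is at least $4QK$, and the second is within $1/10$ of $x_{Q+1}$. Candidates with an earlier clock have first coordinate at most $4QK-3Q$. Hence these two properties force the selection $(K,x_{Q+1})$, and (7) preserves them.

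Every run therefore ends with the same partition. The coordinate representing the lowest bit of $x$ lies in the same part as coordinate $1$ exactly when the input is accepted. ∎

## APPENDIX D
## PROOF OF THEOREM 3

### A. Upper Bound

By (A1) and $L\mathbf 1=0$, every row sum of $H^k$ is at least $n\gamma/(1+\tau_2)$ for $k\ge1$. Let $\nu$ be $\gamma$ times the sum of row $j$. Then $\nu\ge\tau_1$, so the entries of $C^k_{\cdot j}$ lie in $[\nu,3\nu]$. By Lemma 1, every nonzero entry of $W^k$ is at least $1/(3\sqrt m)$ for $k\ge2$.

At a switch with $k\ge2$, comparing (2) and (3) with the previous iterate gives

$$f(W^k,H^k)-f(W^{k+1},H^{k+1})\ge\frac{\tau_1}2\|W^{k+1}-W^k\|_F^2\ge\frac{\tau_1}{9m}.$$

The first inequality is [1, eq. (A3)]. Since $f\ge0$ and $f$ is nonincreasing along the run, (9) follows. ∎

### B. A Chain of Counters

The lower bound uses a network in which each level can advance only after the level below has moved back and forth. Long transients of symmetric threshold networks go back to Goles and Olivos [19], and a similar hierarchy appears in Nesterov's Chebyshev–Rosenbrock function [20]. Here the interactions must be inner products, and the network must tolerate unequal damping factors. To obtain the sharp exponent, the scale ratio between levels must also be linear in the number of repetitions.

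Fix an integer $h\ge3$, and put

$$B=4h+2,\qquad\Gamma=16(B+2),\qquad\zeta=\frac1{64\Gamma}.$$

For $\nu=1,\dots,h$, set

$$p_{4\nu-2}=2,\qquad e_{4\nu-1}=1,\qquad p_{4\nu}=-2,\qquad e_{4\nu+1}=-1.$$

All other $p_j$ and $e_j$ with $1\le j\le B$ are zero. Their partial sums satisfy $P(a)=\sum_{j\le a}p_j\in\{0,2\}$ and $E(a)=\sum_{j\le a}e_j\in\{0,1\}$.

There are bits $\xi_{\ell j}$ for $1\le\ell\le N$ and $1\le j\le B$. Call $(\ell,j)$ a *gate* if $\ell\ge2$ and $e_j\ne0$. Let $c_1,c_1',\dots,c_N,c_N'$ be the standard basis of $\mathbb R^{2N}$. Define $v_0=2\Gamma^{N/2}c_N$ and

$$v_{\ell j}=\Gamma^{\ell/2}\Big(c_\ell+\frac{[j\in\{1,B\}]}4c'_\ell\Big)+[\ell\ge2]\,\Gamma^{(\ell-1)/2}\Big(p_jc_{\ell-1}+\frac{e_j}{16}c'_{\ell-1}\Big).$$

The thresholds are

$$\vartheta_{\ell j}=\begin{cases}j+1+13\zeta/8,&\text{at a gate with }e_j=1,\\ j+1-5\zeta/8,&\text{at a gate with }e_j=-1,\\ j+1/2,&\text{otherwise}.\end{cases}$$

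Start with $\xi^0=0$ and $y^0=v_0$, and put $F^k_{\ell j}=\Gamma^{-\ell}\langle v_{\ell j},y^k\rangle-\vartheta_{\ell j}$. Consider any sequence that obeys two rules.

- **(R1)** $\xi^{k+1}_{\ell j}=1$ if $F^k_{\ell j}>\zeta/8$, and $\xi^{k+1}_{\ell j}=0$ if $F^k_{\ell j}<-\zeta/8$.
- **(R2)** Each coordinate of $y^{k+1}$ is $\beta$ times that of $y^k$ plus $1-\beta$ times that of the *target* $v_0+\sum\xi^{k+1}_{\ell j}v_{\ell j}$. The factor $\beta\in[0,1)$ depends only on the coordinate.

**Lemma 3:** If $\xi^k$ is eventually constant, then $\xi^{k+1}\ne\xi^k$ for at least $(h-1)^{N-1}$ values of $k$.

*Proof:*

*1) Structure:* Write $y=\sum_\ell\Gamma^{\ell/2}(x_\ell c_\ell+\frac14u_\ell c_\ell')$. We show by induction on $k$ that

$$\xi_{\ell j}=[j\le a_\ell]\ \text{ for some }a_\ell\in\{0,\dots,B\},\qquad 0\le x_\ell\le B+2,\qquad 0\le u_\ell\le9/4.$$

When the bits have this form, the targets of $x_\ell$ and $u_\ell$ are

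$$a_\ell+P(a_{\ell+1})\qquad\text{and}\qquad[a_\ell\ge1]+[a_\ell=B]+E(a_{\ell+1})/4,\tag{D1}$$

with the conventions $P(a_{N+1})=2$ and $E(a_{N+1})=0$. Hence the ranges are preserved. Within these ranges,

$$
\begin{aligned}
&F_{\ell j}=x_\ell-j-1+\zeta(u_{\ell-1}-13/8)&&\text{at a gate with }e_j=1,\\
&F_{\ell j}=x_\ell-j-1+\zeta(5/8-u_{\ell-1})&&\text{at a gate with }e_j=-1,\\
&|F_{\ell j}-(x_\ell-j-1/2)|\le9/64&&\text{otherwise}.
\end{aligned}\tag{D2}
$$

For the last line, the remainder is either $u_\ell/16\le9/64$ or at most $2(B+2)/\Gamma=1/8$ in absolute value. It follows that $F_{\ell j}-F_{\ell,j+1}\ge1/2-9/32>\zeta/4$. By (R1), bit $j+1$ can be on only if bit $j$ is on. This completes the induction.

*2) The top level reaches $B$:* Once the bits are constant, $x_\ell$ and $u_\ell$ converge to (D1). We claim that the final value of $a_\ell$ is $0$ if $P(a_{\ell+1})=0$ and $B$ if $P(a_{\ell+1})=2$. Use induction on $\ell$, and evaluate (D2) at the limit.

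If $P(a_{\ell+1})=0$ and $a_\ell\ge1$, then $F_{\ell,a_\ell}\le-1/2+9/64$, contrary to (R1).

Suppose that $P(a_{\ell+1})=2$ and $a_\ell<B$. Put $j=a_\ell+1$, so that $x_\ell=j+1$. There are three cases.

- If $(\ell,j)$ is not a gate, then $F_{\ell j}\ge1/2-9/64$.
- At a gate with $e_j=1$, we have $P(a_\ell)=2$. Hence $a_{\ell-1}=B$, $u_{\ell-1}\ge2$, and $F_{\ell j}\ge3\zeta/8$.
- At a gate with $e_j=-1$, we have $P(a_\ell)=0$. Hence $a_{\ell-1}=0$, $u_{\ell-1}\le1/4$, and $F_{\ell j}\ge3\zeta/8$.

Each case contradicts (R1). In particular, $a_N$ starts at $0$ and ends at $B$.

*3) Counting:* An *ascent* of level $\ell$ is a time interval $[k_0,k_1]$ with $a_\ell^{k_0}=0$ and $a_\ell^{k_1}=B$. It suffices to show that an ascent of level $\ell\ge2$ contains $h-1$ disjoint ascents of level $\ell-1$.

First, $x_\ell^{k_0}\le2$. This is clear if $k_0=0$. Otherwise, bit $1$ is off at time $k_0$, so (R1) and (D2) give $x_\ell^{k_0-1}<2$, and the target at time $k_0$ is at most $2$.

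For a gate $(\ell,j)$, let $t_j+1$ be the first time after $k_0$ at which $a_\ell\ge j$. From time $k_0$ through time $t_j$, the targets of $x_\ell$ are at most $j+1$. Thus $x_\ell^{t_j}\le j+1$. Since $F_{\ell j}^{t_j}\ge-\zeta/8$, equation (D2) gives

$$u_{\ell-1}^{t_j}\ge3/2\ \text{ if }e_j=1,\qquad u_{\ell-1}^{t_j}\le3/4\ \text{ if }e_j=-1.$$

The times $t_j$ are nondecreasing in $j$, and the signs of the $2h$ gates alternate. These times are therefore strictly increasing.

By (R2), a passage of $u_{\ell-1}$ from at least $3/2$ to at most $3/4$ requires an intervening target of at most $3/4$. By (D1), $a_{\ell-1}=0$ at that time. The reverse passage requires a target of at least $3/2$, and hence $a_{\ell-1}=B$. The $2h-1$ passages thus contain $h-1$ disjoint ascents. ∎

### C. Realization by PANLS

Choose $h$ so large that $h-1>\Gamma^{1-\varepsilon}$, which is possible because $\Gamma=64(h+1)$. Put $N=n/2-1$, $M=NB+1$, and $G=\Gamma^{N/2}$. Unless stated otherwise, implied constants in this subsection depend only on $h$. Let $A$ be sufficiently large in terms of $h$. By rescaling $X$ and $H^0$ at the end, we may choose any convenient $\tau_1\in[10^{-4},10^{-3}]$.

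*1) Data:* The index $i$ ranges over $0$ and the pairs $(\ell,j)$. Define

$$b_{\ell j}=\Big(v_{\ell j},\ -\frac{2\Gamma^\ell\vartheta_{\ell j}}{AG}\Big),\qquad b_0=\Big(2v_0+\sum v_{\ell j},\ AG\Big),\qquad\alpha=A^2G\sqrt{n(1+2\lambda n)}.$$

Let $Z$ have the $m=2M$ rows $(\alpha,\pm b_i)$, indexed by $(i,\pm1)$, and set $X=ZD^{1/2}U^T$. Summing geometric series gives $\sum_i\|b_i\|=O(AG)$. Hence every entry of $X$ equals $(\alpha/\sqrt n)(1+O(1/A))$, and $X$ is flat.

If $\sigma_0=1$ and $\sigma_{\ell j}=2\xi_{\ell j}-1$, then

$$\sum_i\sigma_ib_i=\Big(2v_0+2\sum\xi_{\ell j}v_{\ell j},\ \ AG\,(1+O(A^{-2}))\Big).\tag{D3}$$

*2) Symmetric iterates:* Call an iterate *symmetric* if it has the following form for some signs $\sigma_i$ and weights $\omega_i>0$ with $\sum\omega_i^2=M$.

- The first column of $W$ has the entries $\omega_i/\sqrt M$ in the rows $(i,\sigma_i)$.
- The second column has the same entries in the rows $(i,-\sigma_i)$.
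- The rows of $\sqrt M\,Y$ are $(\rho,\hat y)$ and $(\rho,-\hat y)$.

Start with $\omega_i=1$, $\sigma_0=1$, $\sigma_{\ell j}=-1$, and $Y^0=(W^0)^TZ$. This iterate is symmetric, and $H^0=(W^0)^TX(I+2\lambda L)^{-1}>0$ minimizes $f(W^0,\cdot)$.

At a symmetric iterate, row $(i,\varsigma)$ of $\sqrt M\,C$ is $(\chi_{i,\varsigma},\chi_{i,-\varsigma})$, where

$$\chi_{i,\varsigma}=\alpha\rho+\varsigma\langle b_i,\hat y\rangle+\tau_1\omega_i[\varsigma=\sigma_i].\tag{D4}$$

Suppose that all the differences

$$R_i=\chi_{i,1}-\chi_{i,-1}=2\langle b_i,\hat y\rangle+\tau_1\omega_i\sigma_i$$

are nonzero. Assigning each row to its larger entry uniquely maximizes the sum of the squares of the two norms in (4). By symmetry, it also makes these norms equal. Since $u+v\le\sqrt{2(u^2+v^2)}$, it uniquely maximizes (4).

The next iterate is therefore symmetric. Its signs are $\sigma_i'=\operatorname{sign}R_i$, and its weights $\omega_i'$ are proportional to $\chi_{i,\sigma_i'}$. By (5), $\rho$ is averaged with $\alpha\sum\omega_i'$, and $\hat y$ is averaged coordinatewise with $\sum\omega_i'\sigma_i'b_i$.

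*3) Excluding ties:* Prescribe any finite sequence of sign vectors, and perform these weight and averaging updates for an arbitrary $\tau_1>0$. Positive weights with $\sum\omega_i^2=M$ satisfy $\omega_i\le\sqrt M\le\sum_j\omega_j$. Inductively,

$$\rho\ge\alpha\sqrt M,\qquad|\langle b_i,\hat y\rangle|=O(A^2G^2\sqrt M)\le\alpha^2\sqrt M/10.\tag{D5}$$

Thus all quantities in (D4) are at least $0.9\alpha^2\sqrt M$, and each $R_i^k$ is a real-analytic function of $\tau_1\in(0,\infty)$.

The norm of the vector $(\chi_{i,\sigma_i'})_i$ is at most $\tau_1\sqrt M$ plus a quantity bounded independently of $\tau_1$. Consequently,

$$\liminf_{\tau_1\to\infty}\tau_1\omega_i^k\ge0.9\alpha^2\sqrt M.$$

By (D5), $R_i^k\ne0$ for large $\tau_1$, so it has at most countably many zeros. There are only countably many finite sign sequences. We can therefore choose $\tau_1\in[10^{-4},10^{-3}]$ for which no tie ever occurs. The run is then unique, and every basis update chooses the larger entry in each row.

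*4) Verification of (R1) and (R2):* For this $\tau_1$, equations (D4) and (D5) give $\chi_{i,\varsigma}=\alpha\rho(1+O(A^{-2}))$. Hence $\omega_i^k=1+O(A^{-2})$ uniformly in $i$ and $k$.

Let $\xi^k_{\ell j}=(1+\sigma^k_{\ell j})/2$, and define $y^k$ by (R2) with the factors $\beta_2,\dots,\beta_{n-1}$. Assume inductively that $\sigma_0$ has remained equal to $1$. In coordinate $c_\ell$ or $c_\ell'$, the absolute values of the entries of the vectors $b_i$ sum to $O(\Gamma^{\ell/2})$. By (D3), this coordinate of $\hat y^k$ differs from that of $2y^k$ by $O(A^{-2}\Gamma^{\ell/2})$. The last coordinate of $\hat y^k$ is $AG(1+O(A^{-2}))$. Therefore

$$\langle b_0,\hat y^k\rangle=A^2G^2(1+O(A^{-2}))>0,$$

so $\sigma_0$ remains equal to $1$. Moreover,

$$\Big|\frac{R^k_{\ell j}}{4\Gamma^\ell}-F^k_{\ell j}\Big|\le O(A^{-2})+\frac1{2000\Gamma}<\frac1{512\Gamma}=\frac\zeta8.$$

Thus (R1) holds.

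*5) Number of switches:* For large $N$, the assumptions of statement 1 are satisfied, so the bits are eventually constant. Lemma 3 gives at least $(h-1)^{N-1}$ switches. On the other hand,

$$2^n\le\Gamma^N\le\kappa\le2\cdot10^4\,m\alpha^2=O_{h,\lambda}(N^3\Gamma^N).$$

Since $h-1>\Gamma^{1-\varepsilon}$, we have $(h-1)^{N-1}\ge\kappa^{1-\varepsilon}$ for all sufficiently large $N$. Finally, $m=2NB+2=O_\varepsilon(n)$. This proves statement 2. ∎
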